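# Limits of Efficient Schedulability Tests and Deadline Tuning for Mixed-Criticality EDF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed-criticality sporadic tasks are often scheduled on one processor by EDF with virtual deadlines. When the utilization of every mode is at most a constant c < 1, sufficient schedulability tests and deadline tuning heuristics run in pseudo-polynomial time. Without criticality levels, the same assumption gives an exact test. We show that this does not carry over, unless P = NP. For constrained deadlines, two criticality levels and every constant c ∈ (0,1), checking given virtual deadlines is strongly coNP-complete, and deciding whether suitable virtual deadlines exist is strongly Σ₂ᵖ-complete. For implicit deadlines and the standard dual-criticality EDF-VD rule we find a sharp threshold. Every system is known to be schedulable when c ≤ 3/4, and we prove that exact analysis is strongly coNP-complete for every c ∈ (3/4,1). Completeness is stated in discrete time, and the hardness results also hold in dense time.

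## 1. Introduction

A mixed-criticality (MC) system runs functions of different importance on a shared processor. In the model of Vestal [2007], a task has one execution budget for each criticality level up to its own. When a job overruns its current budget, the system changes mode and abandons the less critical tasks.

EDF needs help to survive such a mode switch, because it may leave a critical job too little time to complete its overrun. EDF-VD [Baruah et al. 2012a] therefore schedules critical jobs by shorter *virtual deadlines*, obtained from a common scaling factor. Ekberg and Yi [2014] tune these deadlines separately for each task and mode, and check each mode with a demand bound function. Easwaran [2013] bounds the demand of the two modes of a dual-criticality system jointly. Gu and Easwaran [2020] extend the joint bound to any number of levels and improve the tuning heuristic.

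These demand-based methods take pseudo-polynomial time when the utilization of each mode is bounded by a constant below 1, and none is claimed to be exact. Gu and Easwaran identify three difficulties. There are many combinations of mode-switch instants. The worst release pattern of one task depends on the other tasks. There are also too many virtual deadline assignments to try.

How far can this line of work go within the same running time? For ordinary sporadic tasks, bounded utilization permits an exact pseudo-polynomial test [Baruah et al. 1990]. We show that for MC tasks the last two difficulties are inherent, even with only two modes.

**Contribution:** We prove the following for a preemptive uniprocessor.

- For constrained deadlines, any fixed number M ≥ 2 of levels and any constant utilization bound c ∈ (0,1), deciding whether a correct virtual deadline assignment exists is strongly Σ₂ᵖ-complete. Checking a given assignment is strongly coNP-complete (Theorem 12).
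- Consequently, unless the polynomial hierarchy collapses, testing and tuning are separate obstacles. Exhaustive tuning cannot make a pseudo-polynomial test complete, and an exact test cannot make a pseudo-polynomial tuning algorithm complete (Corollary 13).
- For dual-criticality implicit-deadline systems, exact analysis of standard EDF-VD is strongly coNP-complete for every c ∈ (3/4,1), even with only two high-criticality tasks (Theorem 14). The constant 3/4 is best possible.

**Other Related Work:** Ordinary EDF schedulability is strongly coNP-complete in general [Ekberg and Yi 2015a], but only weakly so under bounded utilization [Ekberg and Yi 2015b]. These results therefore do not exclude the tests sought here.

The closest earlier results concern the existence of *some* correct MC scheduler. That problem is strongly NP-hard for finite job sets [Baruah et al. 2012b] and for dual-criticality implicit-deadline tasks [Agrawal and Baruah 2018]. Picard et al. [2024] observe that this suggests hardness for a given scheduler too, and they analyze EDF-VD exactly by state-space exploration. Theorem 14 proves that hardness. The second level of the polynomial hierarchy has appeared before in partitioned scheduling [Ekberg and Baruah 2021], and number-theoretic encodings in task periods go back to Leung and Merrill [1980].

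Sections 2 and 3 give the model and background. Section 4 builds a set of tasks whose release patterns encode hitting sets. Section 5 applies it to deadline assignment and Section 6 to standard EDF-VD. Supporting proofs are in the appendix.

## 2. Task and Scheduling Model

### 2.1 MC Task Model

A task has a level $L_i\in\{1,\dots,M\}$ and positive integer parameters
$$C_i^1\le\dots\le C_i^{L_i}\le D_i\le T_i .$$
Its jobs are released at least $T_i$ apart. Each requires a positive amount of execution, at most $C_i^{L_i}$, and is due $D_i$ after its release. Deadlines are *implicit* if $D_i=T_i$ for all tasks. A *scenario* fixes all release times and requirements. The utilization of a task set τ is
$$U_\tau=\max_m\sum_{L_i\ge m}C_i^m/T_i .$$

### 2.2 Mode Switch and Virtual Deadlines

The system starts in mode 1. It moves from mode m to mode m+1 when a job has executed $C_i^m$ without completing. In mode m, jobs of tasks with $L_i<m$ are dropped. A job is *pending* from its release until it completes or is dropped. The system returns to mode 1 whenever no previously released job is pending.

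An *assignment* consists of virtual deadlines $0<D_i^1\le\dots\le D_i^{L_i}=D_i$. In mode m, the processor runs the pending job Q with the least $r(Q)+D_i^m$, where r(Q) is its release time. Ties are broken by an arbitrary fixed order of the tasks.

**Definition (Correct assignment).** An assignment is *correct* if in no scenario is a job pending at its real deadline.

### 2.3 Testing and Tuning

Fix a constant c ∈ (0,1) and consider task sets with $U_\tau\le c$.

- TEST(c): is a given assignment correct?
- TUNE(c): is there a correct assignment with integer virtual deadlines?

A problem is *strongly* complete for a class if it is complete when all task parameters are written in unary. Release times and requirements are taken to be integers. Only the next lemma uses integrality. Our hardness proofs remain valid for real release times, requirements and virtual deadlines.

**Lemma 1.** *With unary parameters, TEST(c) is in coNP and TUNE(c) is in Σ₂ᵖ.*

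The proof is in Appendix A.1.

## 3. Background: Analysis of Dual-Criticality Systems

From now on M = 2 unless stated otherwise, and $V_i=D_i^1$. One job *precedes* another if it has higher priority in mode 1.

**Theorem 2 [Baruah et al. 1990].** *EDF meets all deadlines of ordinary sporadic tasks with budgets $C_i^1$, periods $T_i$ and deadlines $V_i\le T_i$ if, for all ℓ > 0,*
$$dbf(\ell)=\sum_i\max\{0,\lfloor(\ell-V_i)/T_i\rfloor+1\}\,C_i^1\le\ell .$$

As usual, it suffices to check ℓ up to the longest time for which these tasks can keep the processor busy. The condition holds in particular if $\sum_iC_i^1/V_i\le1$.

Call an assignment *safe in mode 1* if this condition holds and $V_i<D_i$ for all level-2 tasks. Then no deadline is missed in mode 1, and a job pending at a mode switch t has virtual deadline at least t.

Suppose such an assignment first misses a deadline at time d, and let t < d be the last switch to mode 2. Let $t_0\ge t$ be least such that only jobs due by d execute in $[t_0,d)$, and put $e=d-t_0$. Call a job *critical* if it is due by d and is pending at some time in $[t_0,d]$.

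**Lemma 3.** *The work that critical jobs require after $t_0$ exceeds e. A critical job of task i has its deadline in $[t_0+D_i-V_i,\,d]$. If some critical job was released before $t_0$, then $t_0=t$.*

*Proof.* Critical jobs fill $[t_0,d)$ and one of them is unfinished at d. If $t_0>t$, a job due after d runs just before $t_0$, so no critical job was released earlier. If $t_0=t$, a critical job released earlier has virtual deadline at least t. The deadline bound follows in both cases. ∎

**Definition (Busy interval).** Let Q be released before the switch t and be pending at t. Its *busy interval* is [s,t), where s ≤ r(Q) is the latest time at which no job that precedes Q and was released before s is pending.

Throughout [s,t) the system is in mode 1 and the processor is busy. It runs only Q and jobs preceding Q, all released at or after s. If another job pending at t precedes Q, its busy interval is contained in that of Q.

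For implicit deadlines, let $U_a^m=\sum_{L_i=a}C_i^m/T_i$. The *standard assignment* of EDF-VD keeps the real deadlines if $U_1^1+U_2^2\le1$. Otherwise it gives each level-2 task $V_i=\theta T_i$, where $\theta=U_2^1/(1-U_1^1)$.

**Theorem 4 [Baruah et al. 2012a].** *The standard assignment is correct for every dual-criticality implicit-deadline task set with $U_\tau\le3/4$.*

## 4. Release Patterns That Encode Hitting Sets

### 4.1 A Selection Problem

An instance of SELECTION has a ground set 𝒱, nonempty subsets $E_1,\dots,E_k$, and integers h, n, K with $0\le h\le n\le K<|\mathcal V|$ and n < k. Each element lies in at most five subsets. The first n subsets are *optional* and the others are *mandatory*.

A set $J\subseteq\{1,\dots,n\}$ is *winning* if $|J|\le h$ and no set of at most K elements meets every $E_j$ with $j\in J$ or $j>n$.

**Lemma 5.** *Deciding whether a winning set exists is Σ₂ᵖ-hard. For n = h = 0 it is coNP-hard.*

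The proof is in Appendix A.2.

### 4.2 The Gadget

A scenario gains level-1 work by postponing the mode switch. To do so, it must keep a certain level-2 job from exhausting its budget at each of k instants, which we call *gates*. Each element is a task that can give up one job in order to release its later jobs slightly earlier. This helps at gate j exactly when the element belongs to $E_j$.

The gadget has two integer parameters, an odd α ≥ 1 and ρ ≥ 100α. Let $p_1<\dots<p_{k+1}$ be the smallest primes above ρ, and put
$$N_v=p_{k+1}\prod_{j:\,v\in E_j}p_j,\qquad N=\sum_{v\in\mathcal V}N_v,\qquad u=2h+2,$$
$$q=12\alpha u(N+n),\qquad \lambda=100qNp_k,\qquad H=\rho\lambda,\qquad s_0=\alpha H-10q .$$
If α and ρ are polynomially bounded, so are all these numbers, because $N_v\le p_{k+1}^6$. We have $uK+1\le q$ and, for j ≤ k,
$$\frac H{p_j}<\lambda,\qquad \frac H{N_vp_j}\ge100q,\qquad \frac H{p_j}-\frac H{p_{j+1}}\ge100q. \tag{1}$$

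The gates are $x_j=2H-\lfloor H/p_j\rfloor+5q$ for j ≤ k. We also put $x_{k+1}=2H-20q$. Consecutive $x_j$ are at least 70q apart. The gadget consists of the following tasks.

| Task | Period | Level-1 budget |
|---|---|---|
| element $v\in\mathcal V$ | $T_v=\lceil H/N_v\rceil$ | $u$ |
| selector $A_j$, $j\le n$ | $x_j-3q$ | $u$ |
| selector $A'_j$, $j\le n$ | $x_j$ | $u+2$ |
| filler $j\le k$ | $x_j$ | $f_j$ |

Given J, the *chosen* selector of pair j is $A'_j$ if $j\in J$, and $A_j$ otherwise.

To define $f_j$, let $a_{vj}=\lceil N_v(2-1/p_j)\rceil$ for j ≤ k, and $a_{v,k+1}=2N_v$. Put
$$w_j=u\sum_va_{vj}+n(2u+2)+u\min\{j-1,n\}+u ,$$
so that $0<w_1\le\dots\le w_{k+1}\le q$. Now set
$$f_j=(x_{j+1}-w_{j+1})-(x_j-w_j),\qquad F=\sum_{j\le k}f_j,\qquad \beta=x_1-w_1-F .$$
Each $f_j$ is positive, and telescoping gives
$$\beta+F+\sum_{l<j}f_l+w_j=x_j\qquad(1\le j\le k+1), \tag{2}$$
$$q<F\le\lambda-25q,\qquad 2H-21q\le\beta+2F\le2H-20q,\qquad \beta>2H-2\lambda. \tag{3}$$

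Finally, let $b=(\alpha+3)/2$ and
$$\Omega=b\,\bigl(F+n(2u+2)\bigr)+(\alpha+2)uN .$$
Then $bF\le\Omega\le bF+q$ and $\Omega\ge uK+1$.

Element periods lie in $[100q,\lambda]$. Filler and selector periods lie in $(2H-\lambda,2H)$. Counting jobs at their level-1 budgets in half-open intervals gives three bounds.

- **(G1)** In time 4αH, elements and selectors release at most q work. The whole gadget releases at most $4\alpha F+q\le H/25$.
- **(G2)** In time (α+2.5)H, each filler or selector releases at most b jobs. The whole gadget releases at most Ω + q work.
- **(G3)** The gadget's budgets sum to at most λ, and its utilization is at most 1/ρ.

### 4.3 Worst-Case Release Patterns

The next two lemmas describe what a scenario can and cannot achieve. In both, gadget jobs execute at most their level-1 budgets. The proofs are in Appendix A.3.

**Lemma 6 (Passing the gates).** *If J is not winning, the gadget has a legal release pattern with the following properties.*

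1. *Its total work lies in $[\Omega-uK,\Omega]$.*
2. *Its releases are integers in $[0,s_0+2H)$, and those of unchosen selectors are at most (α+1)H.*
3. *As long as its jobs have the highest priority from $s_0$ on, at most β time units after $s_0$ are spent outside the pattern before its last job completes.*

**Lemma 7 (Stopping at a gate).** *Let $0\le s\le t$ and $s\le s_0+2q$. Suppose that all but z time units of [s,t) are spent on gadget jobs released in [s,t), where $z\le\beta+3q$. Let S be the set of elements v that release fewer than $(\alpha+2)N_v$ jobs in [0,t). Then:*

1. *The gadget releases at most $\Omega-u|S|$ work in [0,t).*
2. *If $|S|\le K$, then $s>\alpha H-\lambda$.*
3. *If $|S|\le K$, J is winning, and each unchosen selector executes at most one job in [s,t), then $z\ge\beta+2$.*

## 5. Virtual Deadline Assignment

### 5.1 The Task Set

Fix c ∈ (0,1) and an instance of SELECTION. Let $\kappa=uK+2$. Build the gadget with α = 1 and $\rho=\lceil6/c\rceil(32+4\kappa+32n)$. Put
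$$\Gamma=(32+4\kappa)\lambda,\qquad C_B=\beta+1-2\lambda,\qquad C_Y=H-\lambda,$$
$$D^*=C_B+C_Y+\Omega+\Gamma-uK-1 .$$

The task set is shown below. Gadget tasks keep their periods, and all other tasks have period ρH. The last column defines an assignment $V^J$ for each J.

| Task | Level | $C^1$ | $C^2$ | $D$ | $V^J$ |
|---|---|---|---|---|---|
| element $v$ | 1 | $u$ | – | $T_v$ | $D$ |
| filler $j$ | 1 | $f_j$ | – | $\lambda$ | $D$ |
| $A_j,\ A'_j$ | 2 | $u,\ u+2$ | $16\lambda$ | $\Gamma+32j\lambda+q$ | $q$ if chosen, else $7\lambda$ |
| $X_1,\dots,X_{4\lambda}$ | 2 | $1$ | $\kappa$ | $D^*-3H$ | $5\lambda$ |
| $B$ | 1 | $C_B$ | – | $2H+2\lambda$ | $D$ |
| $P$ | 2 | $2\lambda$ | $16\lambda$ | $D^*-s_0$ | $2H+4\lambda$ |
| $Y$ | 1 | $C_Y$ | – | $3H+4\lambda$ | $D$ |
| $Z$ | 2 | $9\lambda$ | $16\lambda$ | $D^*$ | $3H+12\lambda$ |

The level-2 budgets of P, Z and the $X_i$ sum to Γ. By (3),
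$$C_B>2H-4\lambda,\qquad C_B+2F+q\le2H-2\lambda,\qquad 3H-4\lambda\le D^*-\Gamma\le3H-3\lambda. \tag{4}$$

All level-2 budgets sum to $\Gamma+32n\lambda\le cH/6$, and all level-2 periods are at least H. By (G3), the mode-1 utilization is at most $1/\rho+4/\rho\le c$. Thus deadlines are constrained and $U_\tau\le c$. The task set can be written in unary in polynomial time.

### 5.2 From a Correct Assignment to a Winning Set

We use the name of a task for its job when only one is involved.

**Lemma 8.** *Every correct assignment has these properties.*

1. *B precedes P when they are released together. In particular $V_P\ge D_B$.*
2. *Y precedes Z when they are released together. In particular $V_Z\ge D_Y$.*
3. *In each pair $A_j,A'_j$, some selector has $V\le\lambda$.*

*Proof.* We give a deadline miss for each violation.

**(C1)** Release B, P and all $X_i$ at time 0, requiring their level-1 budgets. Each $X_i$ precedes B, because its real deadline is smaller. If P also precedes B, then B cannot complete before $6\lambda+C_B>D_B$.

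**(C2)** Release B, Y and Z at time 0, requiring their level-1 budgets. If Z precedes Y, then Y cannot complete before $C_B+9\lambda+C_Y>D_Y$.

**(C3)** Suppose both selectors of pair j have V > λ. Let $t'=C_Y+C_B+F$, which exceeds $3H-5\lambda$. Release the following jobs, each requiring its largest budget:

- Y and Z at time 0;
- B and P at time $C_Y$;
- all fillers, $A_j$ and $A'_j$ at time $t'-F$;
- all $X_i$ and all selectors of index below j at time t′.

Here Y precedes Z and B precedes P. Also B precedes Z, since $C_Y+D_B<D_Y\le V_Z$. The fillers are due before B, so they precede P and Z. They precede $A_j$ and $A'_j$ by assumption. Hence level-1 jobs fill [0,t′), and $\Gamma+32j\lambda$ units of level-2 work remain at t′.

All of this work is due strictly before $t'+\Gamma+32j\lambda$. For pair j this follows from F > q. For P and Z it follows from $D^*<t'+\Gamma+2\lambda$. For the other jobs it is immediate from the table and (4). ∎

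**Lemma 9.** *If some assignment is correct, then a winning set exists.*

*Proof.* Let J consist of those j for which $A_j$ has V > λ. By Lemma 8, every chosen selector has V ≤ λ. Suppose J is not winning.

Release the pattern of Lemma 6, with level-1 requirements. In addition release Y and Z at 0, B and P at $s_0$, and all $X_i$ at 3H, each requiring its largest budget.

Since Y precedes Z, it completes by $C_Y+q<s_0$. Here we use that no filler is released before $s_0$ when α = 1 (see the pattern in Appendix A.3). Thus Z executes less than λ before $s_0$.

Pattern jobs of elements, fillers and chosen selectors have virtual deadlines below $s_0+2H+\lambda$. Those of unchosen selectors have virtual deadlines at most $2H+H/6+q$. So the pattern precedes B, which in turn precedes P and Z.

By Lemma 6, P and Z together execute at most $\beta-C_B=2\lambda-1$ after $s_0$ before the pattern and B are complete. Neither exhausts its level-1 budget in that time. The pattern and B complete by $s_0+\beta+2F+q<3H$, before any $X_i$ is released.

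Therefore no level-1 job is dropped. The remaining jobs are all due at $D^*>3H$. The total work is at least $C_B+C_Y+\Omega-uK+\Gamma=D^*+1$, so a deadline is missed. ∎

### 5.3 From a Winning Set to a Correct Assignment

**Lemma 10.** *For every J, the assignment $V^J$ is safe in mode 1, and the processor is never busy in mode 1 for 3.5H consecutive time units.*

*Proof.* By (G1), (G2) and (4), the level-1 work released in time 3.5H is at most
$$(C_B+2F+q)+4\lambda+2\lambda+C_Y+9\lambda\le3H+12\lambda<3.5H .$$
This proves the second claim, and it remains to check dbf(ℓ) for ℓ < 3.5H. The demand is 0 for ℓ < q. From each value in the first row below up to the next one, it is bounded by the entry in the second row.

| ℓ from | $q$ | $\lambda$ | $5\lambda$ | $2H$ | $2H+2\lambda$ | $2H+4\lambda$ | $3H+4\lambda$ | $3H+12\lambda$ |
|---|---|---|---|---|---|---|---|---|
| dbf at most | $q$ | $\lambda$ | $5\lambda$ | $6\lambda$ | $2H+2\lambda$ | $2H+4\lambda$ | $3H+3\lambda$ | $3H+12\lambda$ |

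The columns successively include all elements and selectors, the first filler jobs, the $X_i$, the second filler jobs, B, P, Y and Z. ∎

**Lemma 11.** *If J is winning, then $V^J$ is correct.*

*Proof.* Suppose a deadline is missed, and take t, $t_0$, d and e as in Lemma 3.

**Step 1: P and Z are pending at the switch.** Critical work is at most $(e/H+1)H/6$. Hence e < H, and each task has at most one critical job.

The gaps D − V of the selectors, in increasing order, are at least Γ+16λ, Γ+32λ, and so on. If ν ≥ 1 selectors had critical jobs, then $e\ge\Gamma+16\nu\lambda$, which is at least the critical work. So no selector has a critical job.

By (4), the gaps of P, Z and the $X_i$ are at least Γ − 16λ, so $e\ge\Gamma-16\lambda$. Critical work can exceed this only if both P and Z have critical jobs. Their relative deadlines exceed H, so both were released before $t_0$. Thus $t_0=t$.

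**Step 2: P is released before $s_0+2q$.** Put the origin at the start of the busy interval of Z. Then t < 3.5H and $D^*\le d<4.5H$. Each task of period ρH has at most one job pending during [0,d).

Let G be the gadget work executed in [0,t). Let ξ be the number of X-jobs that complete in mode 1 during (0,t]. Each of them uses at most 1 unit instead of κ. The processor is busy throughout [0,d) and critical work remains at d, so
$$d<C_B+C_Y+G+\Gamma-(\kappa-1)\xi=D^*+(G-\Omega)+(uK+1)(1-\xi). \tag{5}$$
By (G2), $G\le\Omega+q$. With $d\ge D^*$ this gives $\xi\le q$ and $d<D^*+2q$. Hence $r(P)\le d-D_P<s_0+2q$.

**Step 3: P cannot stay pending until t.** The virtual deadline of P is below $3H+4\lambda$. So P precedes Z and every job of Y released at or after 0. Its busy interval [s,t) therefore has $0\le s\le r(P)$, and contains only gadget jobs, B, P and X-jobs.

The X-jobs have equal relative virtual deadlines, so they never preempt one another. At most one of them has started without completing. The time z spent outside the gadget in [s,t) thus satisfies
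$$z\le C_B+2\lambda+\xi+1=\beta+2+\xi\le\beta+3q .$$

Lemma 7(1) gives $G\le\Omega-u|S|$. Then (5) gives $u|S|<(uK+1)(1-\xi)$, so ξ = 0 and $|S|\le K$.

In fact z < β + 2. Equality would require both P and an X-job to exhaust their level-1 budgets without completing, but the first to do so ends mode 1.

By Lemma 7(2), $s>H-\lambda>r(P)-\lambda$. If an unchosen selector releases a second job in [s,t), its virtual deadline exceeds
$$s+(2H-\lambda)+7\lambda>r(P)+V_P .$$
That job therefore does not execute in [s,t). Lemma 7(3) now gives $z\ge\beta+2$, a contradiction. ∎

### 5.4 Complexity of Testing and Tuning

**Theorem 12.** *Fix c ∈ (0,1) and M ≥ 2. For constrained-deadline task sets with M levels, TUNE(c) is strongly Σ₂ᵖ-complete and TEST(c) is strongly coNP-complete.*

*Proof.* Membership is Lemma 1. For M = 2, Lemmas 9 and 11 show that a correct assignment exists exactly when a winning set does. When n = h = 0, they show that $V^\emptyset$ is correct exactly when ∅ is winning. Hardness follows from Lemma 5.

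For M > 2, raise every level-2 task to level M and put $C^2=\dots=C^M$. Mode 3 is then never entered. Lemmas 8 and 9 do not depend on the priorities used in mode 2. In Lemma 11, use the real deadlines in all modes above 1. ∎

The assignment $V^J$ for a winning J also meets every virtual deadline. Hardness therefore persists if this is made part of correctness, as it is in demand-based analyses.

**Corollary 13.** *Fix c ∈ (0,1), and consider dual-criticality constrained-deadline task sets with $U_\tau\le c$ and integer assignments.*

1. *Unless P = NP, no pseudo-polynomial test for a given assignment is exact.*
2. *Unless NP = coNP, for every pseudo-polynomial sufficient test there are infinitely many task sets that have a correct assignment, but for which the test rejects every assignment.*
3. *Unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, no pseudo-polynomial algorithm finds a correct assignment whenever one exists, even if it can test assignments exactly at unit cost.*

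*Proof.* On unary inputs, pseudo-polynomial time is polynomial time. A failure of (1) puts TEST(c) in P. A failure of (2) puts TUNE(c) in NP, since an accepted assignment is a certificate, apart from finitely many exceptions. A failure of (3) puts TUNE(c) in $\mathrm P^{\mathrm{NP}}$, by Lemma 1. ∎

## 6. Exact Analysis of Standard EDF-VD

Section 5 uses constrained deadlines and individually chosen virtual deadlines. Above utilization 3/4, neither is needed for testing to be hard.

**Theorem 14.** *Fix c ∈ (3/4,1). Deciding whether the standard assignment is correct for a dual-criticality implicit-deadline task set with $U_\tau\le c$ is strongly coNP-complete, even if only two tasks have level 2.*

Membership follows as in Lemma 1. The rest of this section proves hardness.

### 6.1 The Task Set

Take an instance of SELECTION with n = h = 0. Fix an odd $\Lambda\ge\max\{101,\,1/(c-3/4)\}$. Build the gadget with α = 13Λ and ρ = 100α, and give all its tasks level 1. Put Δ = ΛH, so that $s_0=13\Delta-10q$, and add three tasks. All deadlines are implicit.

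| Task | Level | $C^1$ | $C^2$ | $T$ |
|---|---|---|---|---|
| $Y$ | 1 | $10\Delta$ | – | $20\Delta$ |
| $P$ | 2 | $\beta+1$ | $\beta+1+H$ | $9\Delta$ |
| $Z$ | 2 | $10\Delta$ | $C_Z^2$ | $T_Z=s_0+27\Delta$ |

The budget $C_Z^2$ is defined by
$$T_Z+1=10\Delta+C_Z^2+4(\beta+1)+3H+\Omega-uK. \tag{6}$$
The pair Y, Z is adapted from the example of Baruah et al. [2012a] showing that their speedup factor 4/3 is tight.

By (3), $C_P^2\le3H$ and $29\Delta\le C_Z^2\le30\Delta-10H\le\frac34T_Z$. With (G3), both modes have utilization at most $3/4+1/\Lambda\le c$.

We have $U_1^1+U_2^2>1$, so the deadlines are scaled. Since $1/2<U_1^1<0.51$ and $10\Delta/T_Z<U_2^1<0.26$,
$$0.5<\theta<0.6,\qquad 4.5\Delta<V_P<5.4\Delta,\qquad 20\Delta<V_Z<24\Delta .$$
The assignment is safe in mode 1, because $\sum_iC_i^1/V_i=1$. We show that it is correct exactly when ∅ is winning.

### 6.2 Case When ∅ Is Not Winning

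Release the pattern of Lemma 6. Release Y and Z at time 0, requiring their largest budgets. Release P at $s_0-9\Delta$ requiring $C_P^1$, and at $s_0$, $s_0+9\Delta$ and $s_0+18\Delta$ requiring $C_P^2$.

Since Y precedes Z, it completes by $10\Delta+3H<s_0$, and Z cannot exhaust its level-1 budget before 20Δ. The first job of P also completes before $s_0$.

Pattern jobs are due by $s_0+4H$, so from $s_0$ on they have the highest priority. By Lemma 6, P executes at most β after $s_0$ before the pattern completes, which happens by $s_0+\beta+\Omega<20\Delta$. So no level-1 job is dropped. By (6), at least $T_Z+1$ work is due by $T_Z$, and a deadline is missed.

### 6.3 Case When ∅ Is Winning

Suppose a deadline is missed, and apply Lemma 3.

**Step 1: only one job each of Y and Z is involved.** The gap $D_P-V_P$ exceeds 3.6Δ, so the critical work of P is at most $3He/(3.6\Delta)\le e/100$. Critical jobs of Z released at or after $t_0$ contribute at most 3e/4. Hence Z has a critical job released before $t_0$, and $t_0=t$.

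Put the origin at the start of that job's busy interval, and let r ≥ 0 be its release time. All jobs executed in [0,d), and all critical jobs, are released at or after 0. Indeed, a critical job of P released earlier would precede this job and be pending at 0.

Let Z have ν critical jobs, so $d\ge r+39.9\nu\Delta$. The other work is bounded as follows.

- Jobs of Y executed in [0,t) are due by $r+24\Delta$. There are at most $1+r/(16\Delta)$ of them.
- There are at most $r/T_Z$ earlier jobs of Z, and each executes at most 10Δ.
- By (G3), P and the gadget release at most $(d/(9\Delta)+1)3H+d/\rho+\lambda\le d/200$ work in [0,d).

Therefore $0.995d<10\Delta+0.9r+30\nu\Delta$. Substituting $r\le d-39.9\nu\Delta$ gives $0.095d<(10-5.91\nu)\Delta$. So ν = 1, d < 43.1Δ and r < 4Δ. Hence there is at most one job of Y and no earlier job of Z.

**Step 2: P has exactly three critical jobs.** A job of P executed in [0,t) has virtual deadline below 28Δ, so it is due before d. Thus at most four jobs of P are involved. Let μ of them be critical.

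Let G be the gadget work and W the work of Y executed in [0,t). By (G1), G ≤ H/25. Counting work and using (6),
$$T_Z\le d<T_Z+(W-10\Delta)+(\mu-3)H+(G-\Omega)+uK+1. \tag{7}$$
Since $W\le10\Delta$ and $\Omega\ge uK+1$, we get μ ≥ 3 and $d<T_Z+2H$.

If μ = 4, the first critical job of P is released by $d-36\Delta<4\Delta+2H$. Its virtual deadline is at least t and less than 9.5Δ. Then W < 9.5Δ, contradicting (7). So μ = 3 and $d<T_Z+H/25$.

**Step 3: applying the gadget.** Let Q be the first critical job of P. Then $r(Q)\le d-27\Delta<s_0+H/25$. Its virtual deadline is below 20Δ, so it precedes Y and Z.

If r(Q) < t, let [s,t) be the busy interval of Q. Otherwise put s = t. In both cases $0\le s\le r(Q)$.

The interval contains only gadget jobs and jobs of P, so it is shorter than Δ. Hence it contains no job of P other than Q. The time spent outside the gadget is therefore $z\le\beta+1$, and
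$$t\le s+\beta+1+G<(\alpha+2.5)H .$$

Now (G2) gives $G\le\Omega+q$. By (7), $d<T_Z+2q$, and so $s\le r(Q)<s_0+2q$. Lemma 7(1) and (7) give $|S|\le K$. There are no selectors, so Lemma 7(3) gives $z\ge\beta+2$. This contradiction and Lemma 5 prove Theorem 14. ∎

## 7. Conclusions

Bounded utilization makes exact EDF analysis pseudo-polynomial for ordinary sporadic tasks. We have shown that a second criticality level removes this property unless P = NP. This happens at every positive utilization bound for constrained deadlines, and at every bound above 3/4 for standard EDF-VD with implicit deadlines. For constrained deadlines, choosing the virtual deadlines lies one level higher in the polynomial hierarchy than checking them. The methods of Gu and Easwaran can thus be refined, but under these complexity assumptions they cannot be made exact in pseudo-polynomial time.

These are worst-case results about exact answers. They do not exclude good approximate tests or good performance on random task sets. The complexity of tuning for implicit deadlines above utilization 3/4 is not settled here.

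## A. Appendix

### A.1 Proof of Lemma 1

Consider a first deadline miss at d. Let s be the last earlier time at which no previously released job is pending. The jobs released in [s,d) cause the same miss on their own.

In [s,d) the processor is busy and the mode never decreases. During a stay of length ℓ in mode m, a task with $L_i\ge m$ executes at most $(\ell/T_i+2)C_i^m$. Hence $\ell\le2\sum_iC_i^{L_i}/(1-c)$. The scenario therefore has polynomial length and can be guessed and simulated. For TUNE(c), guess the assignment first. ∎

### A.2 Proof of Lemma 5

For n = h = 0, the problem contains the complement of vertex cover in graphs of maximum degree three, which is NP-complete [Garey et al. 1976].

For the general case we reduce from the Σ₂ᵖ-complete problem of deciding $\exists\mathbf x\,\forall\mathbf y\,\psi(\mathbf x,\mathbf y)$ for a Boolean formula ψ [Stockmeyer 1976]. The argument is in the spirit of known hardness proofs for small equivalent or unsatisfiable subformulas [Liberatore 2005]. Let **x** have h variables. With new variables $\sigma_i,\sigma'_i$, form
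$$\Phi=\bigvee_{i\le h}(\neg\sigma_i\wedge\neg\sigma'_i)\ \vee\ \Bigl(\neg\psi\wedge\bigwedge_{i\le h}\bigl((\sigma_i\to\mathbf x_i)\wedge(\sigma'_i\to\neg\mathbf x_i)\bigr)\Bigr).$$

Suppose at most h of the new variables are forced to be true. If some pair is untouched, Φ remains satisfiable. Otherwise exactly one variable of each pair is forced. This specifies a value of **x**, and Φ is then unsatisfiable exactly when $\forall\mathbf y\,\psi(\mathbf x,\mathbf y)$ holds.

Convert Φ to CNF with one auxiliary variable per subformula. Then give each occurrence of a variable its own copy, and link the copies by a cycle of implications. Each variable now occurs in at most three clauses. Identify each $\sigma_i$ and $\sigma'_i$ with one of its copies. Satisfiability under any forcing is preserved.

Let K be the number of variables and let 𝒱 be the set of 2K literals. The optional subsets are the n = 2h singletons $\{\sigma_i\}$ and $\{\sigma'_i\}$. The mandatory subsets are the clauses and the K complementary pairs. A set of at most K literals meets all mandatory subsets exactly when it is a satisfying assignment. Each literal lies in at most five subsets. So a winning set exists exactly when the quantified formula is true. ∎

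### A.3 Proofs for the Release Patterns

For j ≤ k let $y_j=2H-H/p_j$, so that $y_j+5q\le x_j<y_j+5q+1$. We use the following facts.

- $a_{vj}$ is the number of integers i ≥ 0 with $iH/N_v<y_j$.
- Some i has $iH/N_v=y_j$ exactly when $p_j$ divides $N_v$, that is, when $v\in E_j$.
- Every other multiple of $H/N_v$ is at least 100q away from $y_j$, by (1).
- $0\le iT_v-iH/N_v<q$ for $0\le i\le4\alpha N_v$.

Writing [·] for an indicator, we obtain:

**(G4)** Exactly $a_{vj}+[v\in E_j]$ integers i ≥ 0 have $iT_v<x_j$, and all of them have $iT_v<x_j-3q$.

**Proof of Lemma 6.** If $|J|\le h$, let S be a set of at most K elements meeting every $E_j$ with $j\in J$ or $j>n$. If $|J|>h$, let S consist of one element from each optional subset, and note that $2|J|\ge u$. In both cases $|S|\le K$ and, for every j ≤ k,
$$u|S\cap E_j|+2\,|\{l\in J:l<j\}|+u\,[j\le n,\ j\notin J]\ \ge\ u. \tag{8}$$

The pattern is as follows, where T denotes the period of the task concerned.

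- An element $v\notin S$ releases at $iT_v$ for $0\le i<(\alpha+2)N_v$.
- An element $v\in S$ releases at $iT_v$ for $0\le i<\alpha N_v-1$, and at $s_0+iT_v$ for $0\le i<2N_v$.
- A filler or chosen selector releases at iT for $0\le i<b-2$, and at $s_0$ and $s_0+T$.
- An unchosen selector releases at iT for $0\le i<b$.

It is legal because $(\alpha N_v-1)T_v<\alpha H-99q<s_0$ and $(b-2)T\le(\alpha-1)H<s_0$. Its work is $\Omega-u|S|$. The last job of an unchosen selector is released in $[s_0,(\alpha+1)H]$. By (1), all releases are before $s_0+2H-80q$. This proves (1) and (2) of the lemma.

We claim that, for $0<y\le2H-80q$, at least y − β work is released in $[s_0,s_0+y)$. Put $x_0=0$ and let $x_{j-1}<y\le x_j$. By equation (2), the fillers release $x_j-\beta-w_j$. This is enough if $y\le x_j-q$.

Otherwise j ≤ k, and we count the other tasks.

- An element in S releases $a_{vj}+[v\in E_j]$ jobs, by (G4).
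- An element outside S releases its job number $\alpha N_v+i$ between 10q and 11q after $s_0+iH/N_v$. At least $a_{vj}$ of these jobs fall in the interval.
- Every selector releases one job. The chosen selectors of index below j release a second one, and so does $A_j$ if it exists and is chosen.

By (8), these jobs supply at least $w_j$. This proves the claim.

Finally, suppose the processor is not running the pattern just before $s_0+y$, and the pattern is incomplete. All pattern jobs released before $s_0+y$ are then complete, so a release is still to come and $y\le2H-80q$. By the claim, at most β units of $[s_0,s_0+y)$ were spent outside the pattern. ∎

**Proof of Lemma 7.**

**(C1)** In time 2H the gadget releases at most 2F + q work. By (3), $2F+q+z<2H$. Hence $t<s+2H<(\alpha+2)H$. In [0,t), an element therefore releases at most $(\alpha+2)N_v$ jobs, and a filler or selector at most b jobs. This proves the first claim.

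**(C2)** Since $K<|\mathcal V|$, some element v is outside S, and so $t>(\alpha+2)H-H/N_v$. It follows that $s>t-2H>\alpha H-\lambda$, which is the second claim. By (1) and $s\le\alpha H-8q$, it also follows that
$$t-s>2H-H/p_{k+1}+8q>x_k .$$

**(C3)** Since J is winning, $S\cap E_j=\emptyset$ for some j with $j\in J$ or $j>n$. We bound the gadget work that is released and executed in $[s,s+x_j)\subseteq[s,t)$.

- The fillers supply at most $F+\sum_{l<j}f_l$.
- A selector supplies a second job only if it is chosen and its period is below $x_j$. Its index must then be below j, because if j ≤ n the chosen selector of pair j is $A'_j$. So the selectors supply at most $n(2u+2)+u\min\{j-1,n\}+2h$.
- An element in S is not in $E_j$, so it releases at most $a_{vj}$ jobs, by (G4).
- An element v outside S releases at most $2N_v$ jobs in [s,t), hence at least $\alpha N_v$ in [0,s). Number its jobs from time s onwards by i = 0, 1, …. Job i is released no earlier than $\alpha H+iH/N_v$. Since $s+x_j<\alpha H+y_j$, at most $a_{vj}$ of them fall in the interval.

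As 2h = u − 2, equation (2) bounds the total by $x_j-\beta-2$. Hence $z\ge\beta+2$. ∎

## References

- K. Agrawal and S. Baruah. 2018. Intractability issues in mixed-criticality scheduling. *ECRTS*, LIPIcs 106, 11:1–11:21.
- S. Baruah, V. Bonifaci, G. D'Angelo, H. Li, A. Marchetti-Spaccamela, S. van der Ster, and L. Stougie. 2012a. The preemptive uniprocessor scheduling of mixed-criticality implicit-deadline sporadic task systems. *ECRTS*.
- S. Baruah, V. Bonifaci, G. D'Angelo, H. Li, A. Marchetti-Spaccamela, N. Megow, and L. Stougie. 2012b. Scheduling real-time mixed-criticality jobs. *IEEE Transactions on Computers* 61.
- S. Baruah, A. Mok, and L. Rosier. 1990. Preemptively scheduling hard-real-time sporadic tasks on one processor. *RTSS*.
- A. Easwaran. 2013. Demand-based scheduling of mixed-criticality sporadic tasks on one processor. *RTSS*. arXiv:2003.05444.
- P. Ekberg and S. Baruah. 2021. Partitioned scheduling of recurrent real-time tasks. *RTSS*.
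- P. Ekberg and W. Yi. 2014. Bounding and shaping the demand of generalized mixed-criticality sporadic task systems. *Real-Time Systems* 50.
- P. Ekberg and W. Yi. 2015a. Uniprocessor feasibility of sporadic tasks with constrained deadlines is strongly coNP-complete. *ECRTS*.
- P. Ekberg and W. Yi. 2015b. Uniprocessor feasibility of sporadic tasks remains coNP-complete under bounded utilization. *RTSS*.
- M. Garey, D. Johnson, and L. Stockmeyer. 1976. Some simplified NP-complete graph problems. *Theoretical Computer Science* 1.
- X. Gu and A. Easwaran. 2020. Efficient schedulability test for dynamic-priority scheduling of mixed-criticality real-time systems. arXiv:2003.05160.
- J. Leung and M. Merrill. 1980. A note on preemptive scheduling of periodic, real-time tasks. *Information Processing Letters* 11.
- P. Liberatore. 2005. Redundancy in logic I: CNF propositional formulae. *Artificial Intelligence* 163.
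- S. Picard, A. Paolillo, G. Geeraerts, and J. Goossens. 2024. Exact schedulability test for sporadic mixed-criticality real-time systems using antichains and oracles. *RTNS*. arXiv:2410.18308.
- L. Stockmeyer. 1976. The polynomial-time hierarchy. *Theoretical Computer Science* 3.
- S. Vestal. 2007. Preemptive scheduling of multi-criticality systems with varying degrees of execution time assurance. *RTSS*.
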